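# The Asymptotically Exact Iteration Complexity of Soft Margin Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations a boosting algorithm needs to bring the soft margin within $\epsilon$ of the guarantee $g$ of its weak learner. For $N$ examples and capping parameter $\nu$, Entropy Regularized LPBoost has the iteration bound $\max(\frac{32}{\epsilon^2}\ln\frac N\nu,\frac8\epsilon)$. We show that the optimal number of iterations is

$$(1+o(1))\,\frac{1-g^2}{\epsilon^2}\;\Psi\!\left(\frac{\max(\nu,\epsilon^{-2})}{N}\right)^{2},$$

where $\Psi(p)$ is the mean of the upper $p$-tail of a standard Gaussian. This holds for every fixed $g\in[0,1)$ whenever $\epsilon\to0$, $N\epsilon^2\to\infty$, and $\nu/N$ stays bounded away from one.

The upper bound is attained by a totally corrective algorithm that does not know $g$ and queries only capped distributions. The lower bound holds even if the weak learner always returns a hypothesis of maximum edge.

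## 1 Introduction

A boosting algorithm interacts with an oracle that produces base hypotheses. In each iteration it chooses a distribution on $N$ labeled examples and receives a hypothesis whose edge on that distribution is at least some unknown number $g$. At the end it outputs a convex combination of the hypotheses it has received. On inseparable data the combination is judged by its soft margin, which is the average of its $\nu$ smallest margins. The goal is to reach soft margin $g-\epsilon$ with few oracle calls.

LPBoost [6] pursues this goal by linear programming alone, and it can need $\Omega(N)$ iterations [20]. Warmuth, Glocer and Vishwanathan [21] added a relative entropy to its objective. Their main theorem bounds the number of iterations of the resulting Entropy Regularized LPBoost by $\max(\frac{32}{\epsilon^2}\ln\frac N\nu,\frac8\epsilon)$. The corrective algorithm of [18] and the Frank–Wolfe schemes of [14] have bounds of the same order. The smallest published constant that we know of belongs to SoftBoost [20], whose bound is $\lceil\frac2{\epsilon^2}\ln\frac N\nu\rceil$.

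Lower bounds of Freund [7] and of Klein and Young [10] show that this order is right for the hard margin when $N$ is much larger than $1/\epsilon^2$. Grønlund, Larsen and Mathiasen [9] proved that the optimal number of hypotheses *in the final combination* is $\Theta(\epsilon^{-2}\ln(N\epsilon^2))$ for the hard margin. However, their SparsiBoost first makes on the order of $\epsilon^{-2}\ln N$ oracle calls and then discards hypotheses. Recent work on convex optimization shows that retaining all past cuts can beat regret-based methods [5, 12]. Those results concern other geometries and are tight only up to logarithmic factors.

We determine the number of oracle calls itself, including the leading constant and the dependence on $\nu$ and $g$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put

$$\Psi(p)=\frac{\varphi(\Phi^{-1}(p))}{p},\qquad T^*=\frac{1-g^2}{\epsilon^2}\,\Psi\!\left(\frac{\max(\nu,\epsilon^{-2})}{N}\right)^2. \tag{1}$$

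We prove that $(1+o(1))T^*$ iterations are necessary and sufficient. This improves the known bounds in two regimes.

- When $\nu/N$ is constant, the coefficient $2\ln\frac N\nu$ drops to $(1-g^2)\Psi(\nu/N)^2$. For $\nu=N/2$ and $g=0$ the answer is $\frac2{\pi\epsilon^2}$.
- When $\nu\le\epsilon^{-2}$, the answer is $2(1-g^2)\epsilon^{-2}\ln(N\epsilon^2)$. The saving over the earlier bounds can then be an unbounded factor.

Our algorithm, *Gaussian SoftBoost*, keeps the outer loop of TotalBoost and SoftBoost [22, 20] and changes the choice of distribution. For large $\nu$ it replaces the entropy by the Gaussian isoperimetric function, whose differential equation is familiar from Bobkov's work [3]. Binomial and Gaussian potentials go back to boost-by-majority and BrownBoost [7, 8], and the correspondence between Gaussian smoothing and regularization is developed in [1]. The factor $1-g^2$ is known from entropic analyses of the hard margin [17]. With our regularizer it requires an additional tilt of the query.

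For small $\nu$ the algorithm averages the minimizers of perturbed entropic objectives under a log-concave density. This draws on the center of gravity method [11] and on Steiner points [4, 12]. The main technical step, Lemma 8, shows that the averaging loses only a factor $1-o(1)$ of the progress made by an entropy projection. The total progress required, on the other hand, falls from $\ln N$ to about $\ln(N\epsilon^2)$.

**Outline:** Section 2 fixes the setting. Section 3 presents the algorithm and its stopping criterion, and Section 4 describes the dual of the update for large $\nu$. Section 5 proves non-asymptotic iteration bounds. Section 6 proves the matching lower bound and deduces the main result, Theorem 4. Section 7 lists what remains open.

## 2 The Boosting Setting and the Soft Margin

We are given examples $(x_n,y_n)$, $n=1,\dots,N$, with $y_n\in\{\pm1\}$, and parameters $\nu\in[1,N)$ and $\epsilon\in(0,1)$. A base hypothesis $h^t$ takes values in $[-1,1]$. We represent it by the vector $\mathbf u^t$ with $u^t_n=y_nh^t(x_n)$, so that its edge on a distribution $\mathbf d$ is $\mathbf u^t\cdot\mathbf d$. Let $\mathcal S^N$ be the probability simplex, and let

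$$K=\{\mathbf d\in\mathcal S^N:\ d_n\le1/\nu\text{ for all }n\}$$

be the capped simplex. The *soft margin* of the combination with weights $\mathbf w\in\mathcal S^t$ is $\min_{\mathbf d\in K}\sum_qw_q\,\mathbf u^q\cdot\mathbf d$. By linear programming duality, the best soft margin over the first $t$ hypotheses is

$$P^t_{\rm LP}=\max_{\mathbf w\in\mathcal S^t}\min_{\mathbf d\in K}\sum_{q=1}^tw_q\,\mathbf u^q\cdot\mathbf d=\min_{\mathbf d\in K}\max_{q\le t}\mathbf u^q\cdot\mathbf d. \tag{2}$$

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$.

The Gaussian isoperimetric function is $I(x)=\varphi(\Phi^{-1}(x))=-\int_0^x\Phi^{-1}$ on $[0,1]$. It is strictly concave and vanishes at both endpoints. It satisfies

$$I''=-1/I,\qquad |I(x)-I(y)|\le\sqrt{|x-y|}, \tag{3}$$

where the inequality follows from Cauchy–Schwarz and $\int_0^1(\Phi^{-1})^2=1$.

The number $\Psi(p)=I(p)/p$ is the mean of a standard Gaussian conditioned on its upper $p$-tail. Jensen's inequality gives $e^{s\Psi(p)}\le e^{s^2/2}/p$ for all $s$, and hence $\Psi(p)^2\le2\ln\frac1p$. Since $\Psi(p)\ge\Phi^{-1}(1-p)$, the ratio of the two sides tends to one as $p\to0$.

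## 3 The Gaussian SoftBoost Algorithm

The algorithm maintains the set $V_t$ of capped distributions on which all past hypotheses have small edge.

---

**Algorithm 1.** Gaussian SoftBoost

1. **Input:** the examples, $\epsilon$, $\nu$, and one of the update rules below.
2. **Initialize:** $V_0=K$ and $\gamma_0=1$.
3. **Do for** $t=1,2,\dots$
   - (a) Compute $\mathbf d^{t-1}$ by the update rule, send it to the oracle, and receive $h^t$.
   - (b) Set $\gamma_t=\min(\gamma_{t-1},\mathbf u^t\cdot\mathbf d^{t-1})$.
   - (c) **If** $P^t_{\rm LP}\ge\gamma_t-\epsilon$ **then** set $T=t$ and break.
   - (d) **Else** set $V_t=\{\mathbf d\in K:\mathbf u^q\cdot\mathbf d\le\gamma_t-\epsilon\text{ for all }q\le t\}$.
4. **Output:** $\sum_{q\le T}w_qh^q$, where $\mathbf w$ is optimal in (2).

---

**The probit rule.** Define

$$J(\mathbf d)=\frac1\nu\sum_nI(\nu d_n),\qquad \mathbf c^t=\operatorname*{argmax}_{\mathbf d\in V_t}J(\mathbf d),\qquad J_t=J(\mathbf c^t).$$

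By concavity and symmetry, $\mathbf c^0$ is uniform and $J_0=\Psi(\nu/N)$. The *plain* probit rule sets $\mathbf d^t=\mathbf c^t$.

The *tilted* probit rule applies when $\delta:=2(\epsilon N/\nu)^{1/5}\le1$. If $J_t\ge\delta$ and $\gamma_t\ge0$, it sets

$$\mathbf d^t=\frac{\mathbf c^t+\kappa_t\mathbf b^t}{1+\kappa_t},\qquad b^t_n=\frac{I(\nu c^t_n)}{\nu J_t},\qquad\kappa_t=\frac{\epsilon\gamma_t}{1-\gamma_t^2+\delta}. \tag{4}$$

Otherwise it sets $\mathbf d^t=\mathbf c^t$. Note that $\mathbf b^t\in\mathcal S^N$.

**The perturbed entropy rule.** This rule applies when $N\epsilon^2\ge1$. Put

$$L=\max(10,\ln(N\epsilon^2)),\qquad k=\frac1{\epsilon^2L^2},\qquad\lambda=\frac kL.$$

Let $\chi(x)=x\ln(Nx)$ on $[0,1/\lambda]$, and continue $\chi$ beyond $1/\lambda$ by its tangent line. For $\mathbf z\in\mathbb R^N$ and a closed convex set $V\subseteq K$, define

$$R_{\mathbf z}(\mathbf d)=\sum_n\chi(d_n)+\frac\lambda2\|\mathbf d-\mathbf z\|_2^2,\qquad G_V(\mathbf z)=\min_{\mathbf d\in V}R_{\mathbf z}(\mathbf d),$$

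$$Z(V)=\Big(\frac{k\lambda}{2\pi}\Big)^{N/2}\int_{\mathbb R^N}e^{-kG_V(\mathbf z)}\,d\mathbf z,$$

with $Z(\emptyset)=0$. For nonempty $V$, the minimizer $\mathbf c_V(\mathbf z)$ is unique and continuous in $\mathbf z$, and $0<Z(V)<\infty$ by Lemma 7 below. Let $\mu_V$ be the probability measure with density proportional to $e^{-kG_V}$. The rule picks any $\mathbf d^t\in K$ such that

$$\big\|\mathbf d^t-\mathbb E_{\mathbf z\sim\mu_{V_t}}\,\mathbf c_{V_t}(\mathbf z)\big\|_1\le\epsilon/L. \tag{5}$$

Truncating the entropy reduces its range, and the quadratic term restores the curvature that the truncation removes. Integrating over the center $\mathbf z$ keeps the quadratic term from enlarging the range again.

**Assumption on the weak learner:** There is a number $g\in[-1,1]$ such that, given any $\mathbf d\in K$, the oracle returns a hypothesis with edge at least $g$. The algorithm does not know $g$.

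**Stopping criterion:** Step 3(c) compares the current soft margin with the smallest edge seen so far. We call an iteration *nonfinal* if the algorithm does not stop in it.

**Lemma 1.** *Under each rule, all queries lie in $K$, and on termination $P^T_{\rm LP}\ge g-\epsilon$. If iteration $t$ is nonfinal, then $V_t\subseteq V_{t-1}$, and some point of $V_t$ satisfies all its defining inequalities strictly. In particular, $J_t>0$.*

*Proof.* Only the query (4) needs checking. There $\kappa_t\le\epsilon/\delta\le\delta^4/32\le4J_t^2$. With $x=\nu c^t_n$, (3) gives

$$\kappa_tI(x)/J_t\le2\sqrt{\kappa_t(1-x)}\le\kappa_t+1-x,$$

which says that $\nu d_n^t\le1$. Hence $\gamma_t\ge g$ for all $t$, and the claim on termination follows.

The sets $V_t$ are nested because $\gamma_t$ is nonincreasing. If $P^t_{\rm LP}<\gamma_t-\epsilon$, a strictly feasible point is obtained by mixing a minimizer in (2) with a small amount of the uniform distribution. □

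## 4 The Dual Optimization Problem of the Probit Rule

The dual problem explains the name of the first rule and expresses it with $t+1$ variables. It is not needed for the iteration bounds.

**Lemma 2.** *Let iteration $t$ be nonfinal, and write $\zeta_n=\rho-\sum_{q\le t}w_qu_n^q$. Then*

$$J_t=\min_{\mathbf w\ge\mathbf 0,\ \rho\in\mathbb R}\ \frac1\nu\sum_n\big(\zeta_n\Phi(\zeta_n)+\varphi(\zeta_n)\big)-\rho+(\gamma_t-\epsilon)\sum_qw_q,$$

*and at the optimum $c^t_n=\Phi(\zeta_n)/\nu$.*

*Proof.* Use multipliers $w_q$ for the edge constraints and $\rho$ for the normalization. Lemma 1 gives Slater's condition. Since $I'=-\Phi^{-1}$, the function $I(x)+\zeta x$ is maximized over $[0,1]$ at $x=\Phi(\zeta)$, with value $\zeta\Phi(\zeta)+\varphi(\zeta)$. □

The summand is the hinge loss $(\zeta_n)_+$ smoothed by standard Gaussian noise. The weight of an example is a probit function of its margin, so the cap holds without slack variables.

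## 5 Iteration Bounds for Gaussian SoftBoost

Throughout, $T$ counts all oracle calls, including the last one.

### 5.1 The probit rule

The first lemma plays the role that Pinsker's inequality plays for the entropy.

**Lemma 3.** *Let $\mathbf c$ maximize $J$ over a convex set $V\subseteq K$, let $\mathbf d\in V$, and put $\mathbf m=(2\mathbf c+\mathbf d)/3$. For every $\mathbf a\in\mathbb R^N$,*

$$(\mathbf a\cdot(\mathbf c-\mathbf d))^2\le2\,(J(\mathbf c)-J(\mathbf d))\cdot\frac1\nu\sum_na_n^2\,I(\nu m_n).$$

*In particular, $\|\mathbf c-\mathbf d\|_1^2\le2(J(\mathbf c)-J(\mathbf d))J(\mathbf c)$.*

*Proof.* The function $j(s)=J(\mathbf c+s(\mathbf d-\mathbf c))$ is concave and is maximized at $0$, so $j'\le0$ on $(0,1)$. By (3),

$$j(0)-j(1)\ge\int_0^1(1-s)(-j''(s))\,ds=\nu\sum_{n:\,d_n\ne c_n}\int_0^1\frac{(1-s)(d_n-c_n)^2}{I(\nu c_n+s\nu(d_n-c_n))}\,ds.$$

The function $1/I$ is convex, and the density $2(1-s)$ has mean $1/3$. By Jensen's inequality the right side is at least $\frac\nu2\sum_{n:\,d_n\ne c_n}(d_n-c_n)^2/I(\nu m_n)$. Cauchy–Schwarz now gives the first claim. For the second, take $a_n=\operatorname{sign}(c_n-d_n)$ and use $J(\mathbf m)\le J(\mathbf c)$. □

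**Lemma 4.** *Let iteration $t$ be nonfinal.*

*(a) If $\mathbf d^{t-1}=\mathbf c^{t-1}$, then $2J_{t-1}(J_{t-1}-J_t)\ge\epsilon^2$.*

*(b) If $\mathbf d^{t-1}$ is given by (4) and $\gamma_{t-1}-\gamma_t\le\delta/4$, then $2J_{t-1}(J_{t-1}-J_t)\ge\epsilon^2/(1-\gamma_{t-1}^2+\delta)$.*

*Proof.* For (a), note that $\mathbf c^t\in V_{t-1}$ and $\mathbf u^t\cdot(\mathbf c^{t-1}-\mathbf c^t)\ge\epsilon$, and apply Lemma 3.

For (b), drop the index $t-1$ from $\mathbf c,\mathbf b,\gamma,\kappa$. Put

$$\mathbf c'=\mathbf c^t,\qquad\omega=\gamma-\gamma_t,\qquad v=1-\gamma^2+\delta,\qquad D=2J_{t-1}(J_{t-1}-J_t).$$

Suppose that $D<\epsilon^2/v$. Lemma 3 then gives $\|\mathbf c-\mathbf c'\|_1\le\epsilon/\sqrt\delta$. Let $\mathbf m=(2\mathbf c+\mathbf c')/3$. Using (3), Cauchy–Schwarz and $\epsilon N/\nu=\delta^5/32$, we get

$$\frac1\nu\sum_n|I(\nu m_n)-I(\nu c_n)|\le\sqrt{\frac{N\|\mathbf c-\mathbf c'\|_1}{3\nu}}\le\frac{\delta^2}8\le\frac{\delta J_{t-1}}8.$$

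Let $\mathbf a=\mathbf u^t-\gamma\mathbf 1$ and $\bar a=\mathbf a\cdot\mathbf b$. We have $a_n^2\le4$ and $a_n^2\le1-\gamma^2-2\gamma a_n$. Therefore

$$\frac1\nu\sum_na_n^2I(\nu m_n)\le J_{t-1}\Big(1-\gamma^2-2\gamma\bar a+\frac\delta2\Big)\le J_{t-1}A,\qquad A:=v-2\gamma(\bar a+\omega).$$

Here $A\ge\delta/2>0$, because $1-\gamma^2-2\gamma\bar a\ge\sum_nb_na_n^2\ge0$.

We also have $\mathbf a\cdot\mathbf d^{t-1}\ge-\omega$ and $\mathbf a\cdot\mathbf c'\le-\omega-\epsilon$. Substituting $\mathbf c=(1+\kappa)\mathbf d^{t-1}-\kappa\mathbf b$ and $\kappa=\epsilon\gamma/v$ gives

$$\mathbf a\cdot(\mathbf c-\mathbf c')\ge\epsilon-\kappa(\bar a+\omega)=\epsilon\,\frac{v+A}{2v}\ge\epsilon\sqrt{A/v}.$$

Lemma 3 yields $\epsilon^2A/v\le DA$, a contradiction. □

The next lemma solves the resulting recurrence. Let $B(a)=a+\frac14\ln(1+2a)+\frac12$.

**Lemma 5.** *Let $J_0\ge J_1\ge\cdots$ be positive numbers, and let $\sigma>0$. At most $B(J_0^2/\sigma)$ indices $t$ satisfy $2J_{t-1}(J_{t-1}-J_t)\ge\sigma$.*

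*Proof.* Put $a_t=J_t^2/\sigma$. At such an index, $a_{t-1}>\frac12$ and $a_t\le a_{t-1}(1-\frac1{2a_{t-1}})^2$. Hence

$$a_{t-1}-a_t\ge1-\frac1{4a_{t-1}},\qquad\ln a_{t-1}-\ln a_t\ge\frac1{a_{t-1}}.$$

So the nonincreasing sequence $a_t+\frac14\ln a_t$ drops by at least one at each such index. Just before the $s$-th such index it still exceeds $\frac12+\frac14\ln\frac12$. Thus $s-1\le a_0-\frac12+\frac14\ln(2a_0)$. □

**Theorem 1.** *Write $\Psi=\Psi(\nu/N)$. With the plain probit rule, Algorithm 1 reaches soft margin at least $g-\epsilon$ in*

$$T\le\frac{\Psi^2}{\epsilon^2}+\frac14\ln\Big(1+\frac{2\Psi^2}{\epsilon^2}\Big)+\frac32$$

*iterations. If $g\ge0$ and $\delta=2(\epsilon N/\nu)^{1/5}\le1$, the tilted probit rule does so in*

$$T\le B\Big(\frac{(1-g^2+\delta)\Psi^2}{\epsilon^2}\Big)+B\Big(\frac{\delta^2}{\epsilon^2}\Big)+\frac4\delta+1.$$

*Proof.* The first bound follows from Lemmas 1, 4(a) and 5.

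For the second, divide the nonfinal iterations into three groups. Those with $J_{t-1}<\delta$ form a final segment on which the plain rule is used, so there are at most $B(\delta^2/\epsilon^2)$ of them. At most $4/\delta$ iterations have $\gamma_{t-1}-\gamma_t>\delta/4$, because $\gamma_t\in[0,1]$. The remaining ones satisfy Lemma 4(b) with $\gamma_{t-1}\ge g\ge0$. They are counted by Lemma 5 with $\sigma=\epsilon^2/(1-g^2+\delta)$. □

### 5.2 The perturbed entropy rule

We first check that $R_{\mathbf z}$ retains the full curvature of the entropy.

**Lemma 6.** *Let $\mathbf c=\mathbf c_V(\mathbf z)$, $\mathbf d\in V$ and $\mathbf u\in[-1,1]^N$.*

*(a) $R_{\mathbf z}(\mathbf d)-G_V(\mathbf z)\ge\frac12(\mathbf u\cdot\mathbf c-\mathbf u\cdot\mathbf d)^2$.*

*(b) If $\mathbf u\cdot\mathbf d\le s<1$ and $v\ge1-(s_+)^2$, then $R_{\mathbf z}(\mathbf d)-G_V(\mathbf z)\ge\frac1{2v}(\mathbf u\cdot\mathbf c-s)_+^2$.*

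*Proof.* The function $\chi(x)-x\ln x+\lambda x^2/2$ is continuously differentiable. Its second derivative is $\lambda$ below $1/\lambda$ and $\lambda-1/x\ge0$ above. Hence $C(\mathbf d)=R_{\mathbf z}(\mathbf d)-\sum_nd_n\ln d_n$ is convex.

The directional derivative of $R_{\mathbf z}$ at $\mathbf c$ towards $\mathbf d$ is nonnegative. This excludes $c_n=0<d_n$, and it gives

$$C(\mathbf d)-C(\mathbf c)+\sum_{n:\,c_n>0}(d_n-c_n)\ln c_n\ge0.$$

Equivalently, $R_{\mathbf z}(\mathbf d)-R_{\mathbf z}(\mathbf c)\ge\sum_nd_n\ln(d_n/c_n)$.

Now map each index $n$ to a random sign with mean $u_n$. By the data processing inequality, the last sum is at least the relative entropy between signs with means $\mathbf u\cdot\mathbf d$ and $\mathbf u\cdot\mathbf c$. That relative entropy equals

$$\int_{\mathbf u\cdot\mathbf d}^{\mathbf u\cdot\mathbf c}\frac{x-\mathbf u\cdot\mathbf d}{1-x^2}\,dx.$$

Part (a) follows from $1-x^2\le1$. For (b) we may assume $\mathbf u\cdot\mathbf c>s$. Restrict the integral to $x\ge s$, where the integrand is at least $(x-s)/v$. □

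Next we bound the range of the potential $Z$. Without the term $\chi$, it is a rescaled Wills functional, and we use its Gaussian representation as in [19]. Put

$$\Lambda=\min\Big(\ln\frac N\nu,\ L+3\ln L+1\Big).$$

**Lemma 7.** *For every nonempty closed convex $V\subseteq K$, we have $e^{-k\Lambda}\le Z(V)\le e^{3k}$.*

*Proof.* We have $\chi(x)\le x\ln(Nx)$ and $\chi(x)\le x(\ln(N/\lambda)+1)$, and also $N/\lambda\le e^LL^3$. Hence $\sum_n\chi(d_n)\le\Lambda$ on $K$. Fix $\mathbf d\in V$. Integrating the bound $G_V(\mathbf z)\le\Lambda+\frac\lambda2\|\mathbf d-\mathbf z\|_2^2$ gives $Z(V)\ge e^{-k\Lambda}$.

Since $\lambda\le N$, Jensen's inequality gives $\sum_n\chi(d_n)\ge N\chi(1/N)=0$. Put $\beta=\sqrt{k\lambda}=k/\sqrt L$ and substitute $\mathbf z=\boldsymbol\zeta/\beta$. For a standard Gaussian vector $\boldsymbol\zeta$ we obtain

$$Z(V)\le\mathbb E\exp\max_{\mathbf d\in\mathcal S^N}\Big(\beta\,\boldsymbol\zeta\cdot\mathbf d-\frac{\beta^2}2\|\mathbf d\|_2^2\Big).$$

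Let $\tau=2\sqrt L$. Because $\sum_nd_n=1$, the expression being maximized equals

$$\beta\tau+\sum_n\Big((\zeta_n-\tau)\beta d_n-\frac{(\beta d_n)^2}2\Big)\le2k+\frac12\sum_n(\zeta_n-\tau)_+^2.$$

Direct integration gives $\mathbb E\,e^{(\zeta_n-\tau)_+^2/2}=\Phi(\tau)+\varphi(\tau)/\tau\le1+e^{-2L}$. Thus

$$\ln Z(V)\le2k+Ne^{-2L}\le2k+\epsilon^{-2}e^{-L}\le3k.\qquad\square$$

It remains to show that each cut reduces $Z$ by the right amount. The query is only the mean of the points $\mathbf c_V(\mathbf z)$. Its large edge could in principle come from a few rare $\mathbf z$, and then the cut would remove little mass. Log-concavity rules this out.

**Lemma 8.** *Let $1-(g-\epsilon)_+^2\le v\le1$. Assume that $vL\ge10$ and that $\xi:=\frac{2\ln(4L)}{vL}<1$. Then every nonfinal iteration of the perturbed entropy rule satisfies*

$$Z(V_t)\le\Big(1-(1-\xi)^2\,\frac{k\epsilon^2}{2v}\Big)Z(V_{t-1}).$$

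*Proof.* Write $V=V_{t-1}$, $\mathbf u=\mathbf u^t$ and $s_0=\gamma_t-\epsilon\ge g-\epsilon$. For $\mathbf z\sim\mu_V$ define

$$W=\sqrt k\,(\mathbf u\cdot\mathbf c_V(\mathbf z)-s_0),\qquad X=1-e^{-W_+^2/(2v)},\qquad r=\mathbb EX.$$

Since $\mathbf u\cdot\mathbf d^{t-1}\ge\gamma_t$ and $\sqrt k\,\epsilon=1/L$, condition (5) gives

$$\mathbb EW\ge\frac1L\Big(1-\frac1L\Big)>0. \tag{6}$$

In particular $r>0$. Lemma 6(b) gives $kG_{V_t}\ge kG_V+W_+^2/(2v)$, so $Z(V_t)\le(1-r)Z(V)$. Put

$$r_0=\frac{k\epsilon^2}{2v}=\frac1{2vL^2}\le\frac1{200}.$$

We must show that $r\ge(1-\xi)^2r_0$, and we may assume that $r\le r_0$.

*Step 1: $W$ has an exponential upper tail.* For $s\in\mathbb R$ let

$$V[s]=\{\mathbf d\in V:\sqrt k(\mathbf u\cdot\mathbf d-s_0)\ge s\},\qquad H(s)=Z(V[s])/Z(V).$$

The function $(\mathbf z,s)\mapsto G_{V[s]}(\mathbf z)$ is a partial minimum of a jointly convex function, so it is convex with values in $(-\infty,\infty]$. By Prékopa's theorem [16], marginals of log-concave functions are log-concave. Hence $H$ is log-concave.

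Where $W\ge s$ we have $G_{V[s]}=G_V$. Everywhere, Lemma 6(a) gives $kG_{V[s]}\ge kG_V+(s-W)_+^2/2$. Therefore

$$\Pr(W\ge s)\le H(s)\le\mathbb E\,e^{-(s-W)_+^2/2}.$$

Since $v\le1$, we have $\Pr(W>1)\le r/(1-e^{-1/2})<0.0128$. It follows that $H(4)<0.0128+e^{-9/2}<0.024$.

Let $m$ be a median of $W$. Then $m\le1$ and $H(m)\ge\frac12$, so $H(4)/H(m)<e^{-3}$. Log-concavity yields

$$\Pr(W\ge s)\le H(s)\le0.024\,e^{-3(s-4)/(4-m)}\qquad(s\ge4). \tag{7}$$

Suppose that $m<0$. We take expectations in the pointwise bound

$$W\le m\,\mathbf 1\{W\le m\}+\mathbf 1\{W>m\}+3\cdot\mathbf 1\{W>1\}+(W-4)_+.$$

By (6) and (7), this gives $0<\frac{m+1}2+0.04+0.008(4-m)$, and so $m>-2$. Thus $4-m\le6$ in every case, and (7) implies

$$\Pr(W\ge s)\le e^{-s/2}\qquad(s\ge4). \tag{8}$$

*Step 2: from the mean of $W$ to $r$.* The inequality $xe^{-2x}\le1-e^{-x}$, applied at $x=W_+^2/(2v)$, says that $W_+(1-X)\le\sqrt{2vX}$. Hence, for every $s\ge0$,

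$$W\le\sqrt{2vX}+W_+X\le\sqrt{2vX}+sX+(W-s)_+.$$

Take $s=2\ln(1/r)\ge4$. By Jensen's inequality and (8),

$$\mathbb EW\le\sqrt{2vr}+2r\ln\frac er\le\sqrt{2vr}+\frac{\ln(2eL^2)}{vL^2}.$$

The last step uses $r\le r_0$ and the monotonicity of $r\ln(e/r)$ on $(0,1]$. Combining this with (6), we get

$$\sqrt{r/r_0}=L\sqrt{2vr}\ge1-\frac1L-\frac{\ln(2eL^2)}{vL}\ge1-\frac{\ln(2e^2L^2)}{vL}\ge1-\xi.\qquad\square$$

**Theorem 2.** *Let $N\epsilon^2\ge1$, and let $v$ and $\xi$ be as in Lemma 8. With the perturbed entropy rule, Algorithm 1 reaches soft margin at least $g-\epsilon$ in*

$$T\le1+\frac{2v}{(1-\xi)^2\epsilon^2}\Big(\min\Big(\ln\frac N\nu,\ L+3\ln L+1\Big)+3\Big)$$

*iterations. The choice $v=1$ is always admissible.*

*Proof.* By Lemma 8, each nonfinal iteration lowers $\ln Z$ by at least $(1-\xi)^2k\epsilon^2/(2v)$. By Lemmas 1 and 7, the total decrease is at most $k(\Lambda+3)$. The choice $v=1$ is admissible because $2\ln(4L)<L$ for $L\ge10$. □

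The number $v$ appears only in the analysis, so the algorithm adapts to $g$ automatically.

## 6 A Matching Lower Bound

Fix $g\in[0,1)$ and consider any sequence of triples $(N,\nu,\epsilon)$ with

$$\epsilon\to0,\qquad N\epsilon^2\to\infty,\qquad\limsup\nu/N<1. \tag{9}$$

Write $p=\max(\nu,\epsilon^{-2})/N$. Eventually $L=\ln(N\epsilon^2)$ and $p\ge e^{-L}$, and $p$ stays bounded away from one. Hence the quantity in (1) satisfies $T^*=\Omega(\epsilon^{-2})$ and $T^*\le2L/\epsilon^2$.

We use random hypotheses, as in [7, 9, 10]. A related lower bound for quantile regret appears in [15]. To keep the constant, we need estimates that are uniform over all weights of the final combination.

**Lemma 9.** *Let $\sigma_i$ be independent signs with common mean $m\in(-1,1)$. Let $\mathbf w\ne\mathbf 0$, $Y=\sum_iw_i(\sigma_i-m)$ and $c=(1-m^2)/16$. Then $\mathbb EY_-\ge\sqrt{c\,\mathbb EY^2}$ and $\Pr(Y<0)\ge c$.*

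*Proof.* We have $\mathbb E(\sigma_i-m)^4\le4(1-m^2)$, so expanding the fourth power gives $\mathbb EY^4\le(\mathbb EY^2)^2/(4c)$. Hölder's inequality gives $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Since $\mathbb E|Y|=2\,\mathbb EY_-$, the first claim follows. The second follows from $(\mathbb EY_-)^2\le\mathbb EY^2\Pr(Y<0)$. □

We also use Vapnik's relative deviation bound in the form proved in [2]. Let $\mathcal A$ be a class of events with growth function $\Pi$, and let $\hat P$ be the empirical measure of $N$ independent draws from $P$. Then, except with probability $4\Pi(2N)e^{-\eta^2N/4}$,

$$\hat P(A)\ge P(A)-\eta\sqrt{P(A)}\quad\text{for all }A\in\mathcal A. \tag{10}$$

**Theorem 3.** *Fix $\theta\in(0,1)$. For all sufficiently late triples in (9), there are $N$ examples and a finite class of $\pm1$-valued hypotheses with the following properties.*

*(a) On every distribution, some hypothesis has edge at least $g$.*

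*(b) Every convex combination of at most $\theta T^*$ hypotheses has soft margin less than $g-\epsilon$.*

*Proof.* Fix $\alpha\in(0,1)$ with $\theta(1+2\alpha)^2<1$. Put

$$T=\lfloor\theta T^*\rfloor,\qquad M=\lceil4L/(\alpha\epsilon)^2\rceil\ge T,\qquad g'=g+\alpha\epsilon.$$

Let $P$ be the law of a vector $\boldsymbol\sigma$ of $M$ independent signs with mean $g'$. Draw $N$ independent rows from $P$, and replace every row whose average is below $g$ by the all-ones row. The columns of the resulting matrix are the vectors $\mathbf u$ of our hypotheses. Their average is at least $g$ in each coordinate, which proves (a).

By Hoeffding's inequality, a row is replaced with probability at most $e^{-2L}$. So with probability at least $3/4$, at most $4e^{-2L}N$ rows are replaced.

Apply (10) to the events $\{\mathbf w\cdot\boldsymbol\sigma\le s\}$, where $s\in\mathbb R$ and $\mathbf w\in\mathcal S^M$ has at most $T$ nonzero entries. We have $M/T=O(L)$ and $N/T=O(e^L)$. Sauer's lemma therefore gives

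$$\ln\Pi(2N)\le\ln\binom MT+(T+1)\ln\frac{2eN}{T+1}=O(TL).$$

Thus (10) holds with probability at least $3/4$ for some $\eta$ with $\eta^2=O(TL/N)=O(L^2e^{-L})$.

Fix a matrix for which both events occur. Let $F_{\mathbf w}$ be the distribution function of $\mathbf w\cdot\boldsymbol\sigma$ under $P$, and let $\hat F_{\mathbf w}$ be the empirical distribution function of the $N$ margins. For all $T$-sparse $\mathbf w$ and all $s$,

$$\hat F_{\mathbf w}(s)\ge F_{\mathbf w}(s)-\eta\sqrt{F_{\mathbf w}(s)}-4e^{-2L}. \tag{11}$$

By passing to subsequences we may assume that $p$ converges. Fix $\mathbf w$ and a set of $T$ coordinates containing its support. All estimates below are uniform in $\mathbf w$.

*Case 1: $p\to0$.* With $\ell=\ln(1/p)$, we have $T=(2\theta(1-g^2)+o(1))\,\ell/\epsilon^2$. Let $Q$ be the law under which the $T$ signs are independent with mean $g''=g-(1+\alpha)\epsilon$.

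On these coordinates, $\ln(dQ/dP)$ is a sum of $T$ independent terms of size $O(\epsilon)$. Each term has $Q$-mean

$$(1+o(1))\frac{(1+2\alpha)^2\epsilon^2}{2(1-g^2)}.$$

So the sum has mean $(\theta(1+2\alpha)^2+o(1))\ell$ and variance $O(\ell)$. Fix $\theta'$ with $\theta(1+2\alpha)^2<\theta'<1$. By Chebyshev's inequality, $dQ/dP\le p^{-\theta'}$ with $Q$-probability $1-o(1)$.

By Lemma 9, $Q(\mathbf w\cdot\boldsymbol\sigma\le g'')$ is bounded below by a positive constant. Hence $F_{\mathbf w}(g'')=\Omega(p^{\theta'})$. Because $p\ge e^{-L}$, the quantities $\eta^2$, $e^{-2L}$ and $p$ are all $o(p^{\theta'})$. So (11) gives $\hat F_{\mathbf w}(g'')>p\ge\nu/N$.

Thus more than $\nu$ examples have margin at most $g''$. The uniform distribution on them lies in $K$, so the soft margin is at most $g''<g-\epsilon$.

*Case 2: $p$ has a limit in $(0,1)$.* Eventually $p=\nu/N$, and the soft margin equals $\frac1p\int_0^p\hat F_{\mathbf w}^{-1}$. Let $y$ be the quantile function of $Y=\mathbf w\cdot\boldsymbol\sigma-g'$ under $P$. Put

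$$D(\mathbf w)=-\frac1p\int_0^py,\qquad\eta'=\eta+4e^{-2L}=o(1).$$

By (11), $\hat F_{\mathbf w}^{-1}(x)\le g'+y(x+\eta')$ for $0<x\le p$. By Cauchy–Schwarz, the soft margin is therefore at most

$$g'-D(\mathbf w)+\frac2p\sqrt{\eta'\,\mathbb EY^2}.$$

The function $x\mapsto-\int_0^xy$ is concave, vanishes at $0$ and $1$, and has maximum $\mathbb EY_-$. So $pD(\mathbf w)\ge\min(p,1-p)\,\mathbb EY_-$, and Lemma 9 gives $D(\mathbf w)=\Omega(\sqrt{\mathbb EY^2})$. The soft margin is thus at most $g'-(1-o(1))D(\mathbf w)$.

We can write $D(\mathbf w)=\sup\{-\mathbb E[YS]:0\le S\le1/p,\ \mathbb ES=1\}$. Hence $D$ is convex and symmetric in the $T$ weights, and it is minimized by the uniform weights.

For the uniform weights, the central limit theorem shows that the quantile function of $Y/\sqrt{\mathbb EY^2}$ converges pointwise to $\Phi^{-1}$. It also converges in $L^1$, because it is bounded in $L^2$. Therefore

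$$D(\mathbf w)\ge(1-o(1))\,\Psi(p)\sqrt{(1-g^2)/T}\ge(1-o(1))\,\epsilon/\sqrt\theta.$$

Since $1/\sqrt\theta>1+2\alpha$, the soft margin is eventually less than $g-\epsilon$. □

We can now state the main result.

**Theorem 4.** *Fix $g\in[0,1)$ and assume (9). Run Algorithm 1 with the tilted probit rule if $\nu\ge\max(\epsilon^{-2},32N\sqrt\epsilon)$, and with the perturbed entropy rule otherwise. Against every oracle with guarantee $g$, it reaches soft margin at least $g-\epsilon$ within*

$$(1+o(1))\,T^*=(1+o(1))\,\frac{1-g^2}{\epsilon^2}\,\Psi\!\left(\frac{\max(\nu,\epsilon^{-2})}N\right)^2$$

*iterations. Conversely, every algorithm that outputs a convex combination of the hypotheses it receives needs $(1-o(1))T^*$ iterations in the worst case. This remains true if the algorithm is randomized, knows $g$, and has a maximum edge oracle.*

*Proof.* Where the tilted rule is used, we have $p=\nu/N$ and $\epsilon^{1/5}\le\delta\le\epsilon^{1/10}$, and $\Psi(p)$ is bounded away from zero. Theorem 1 gives $T\le(1+o(1))T^*$.

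Where the perturbed rule is used, we have $p\le\max(e^{-L},32\sqrt\epsilon)\to0$ and $\ln\frac1p=\min(\ln\frac N\nu,L)$. Hence $2(\Lambda+3)=(1+o(1))\Psi(p)^2$. Apply Theorem 2 with $v=1-(g-\epsilon)_+^2$. Then $v\to1-g^2$ and $\xi\to0$, so again $T\le(1+o(1))T^*$.

The converse follows from Theorem 3, since $\theta<1$ is arbitrary. □

Table 1 compares the bounds for fixed $\nu/N$.

**Table 1.** Coefficient of $1/\epsilon^2$ in the iteration bounds as $\epsilon\to0$ and $N\epsilon^2\to\infty$. For $g>0$, the last row is multiplied by $1-g^2$.

| $\nu/N$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| Entropy Regularized LPBoost [21] | 147.4 | 73.7 | 22.2 | 3.37 |
| SoftBoost [20] | 9.21 | 4.61 | 1.39 | 0.211 |
| Gaussian SoftBoost, $g=0$ (optimal) | 7.10 | 3.08 | 0.637 | 0.038 |

## 7 Conclusion

We have replaced the $O(\epsilon^{-2}\ln\frac N\nu)$ iteration bound for soft margin boosting by a bound that is optimal up to a factor $1+o(1)$. Theorem 3 restricts only the size of the final combination. So in the worst case, neither a maximum edge oracle nor pruning after training gives an asymptotically smaller combination than Algorithm 1 obtains from the weak oracle.

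The improvement comes from new updates, and we do not claim it for Entropy Regularized LPBoost itself. Our bounds count oracle calls. The probit rule solves one convex program per iteration. The perturbed entropy rule requires an expectation under a log-concave density, for which random walk samplers [13] are the natural tool. We have not analyzed its running time or tested either rule experimentally.

It remains open whether a single convex program per iteration can achieve Theorem 2. We also leave open the exact constant when $N\epsilon^2$ stays bounded, and when $g$ or $\nu/N$ tends to one.
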